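\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Infrequent Updates in\\ Blind Network Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the regret of network revenue management with unknown, nonparametric demand depends on the number of times the retailer may react to sales. A retailer with $N$ products and $T$ periods publishes at most $K$ price calendars. Under the smoothness and strong concavity conditions of Miao and Wang (2024), we prove that the minimax regret is $T^{1/(2-\rho^{K-1})}$ up to a logarithmic factor, where $\rho=(N+2)/(N+4)$. Concavity therefore does not lift the curse of dimensionality unless the number of updates grows with $N$. We also find the exact exponent for every H\"older smoothness $\beta\ge2$ and every number $1\le m<N$ of binding resources. At $\beta=2$, each binding resource removes one dimension from the cost of reaching $\tilde O(\sqrt T)$ regret. For every $\beta>2$, a number of calendars independent of $T$ reaches it. Finally, at $\beta=2$ and uniformly in the dimension, $\Theta(N\ln(1+N^{-1}\ln T))$ calendars are necessary and sufficient for regret $\mathrm{poly}(N,\ln T)\sqrt T$. The lower bounds hold even if the retailer watches every sale and chooses when to update.
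\end{abstract}

\section{Introduction}

In price-based \emph{network revenue management} (NRM), a retailer sells $N$ products over $T$ periods. The products draw on $M$ resources that cannot be restocked. In period $t$ the retailer posts prices $p_t$, sees a random demand $y_t$ with mean $D(p_t)$, earns $\ip{p_t}{y_t}$, and uses up the resources $Ay_t$. The problem is \emph{blind} when the demand curve $D$ is unknown.

For nonparametric $D$, improvements in regret have come from policies that react to data more often. Besbes and Zeevi (2012) explore once and then commit. With $\beta$ derivatives their regret is $\tilde O(T^{(N+2\beta)/(N+3\beta)})$, which is nearly linear when $N$ is large. Chen, Jasin and Duenyas (2019) adjust prices in every period and obtain $\tilde O(T^{1/2+\epsilon})$ for very smooth demand. Later work avoids the curse of dimensionality by using the concavity of revenue in the demand rate. Chen and Shi (2023) obtain $\tilde O(T^{4/5})$, and Miao and Wang (2025) obtain $\tilde O(N^{3.5}\sqrt T)$.

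Miao and Wang (2024) make infrequent updating a design goal. Their primal-dual method has regret $\tilde O(N^{3.25}\sqrt T)$. It changes the dual vector $O(\ln T)$ times and revises its pricing plan $O(\ln^2T)$ times in all. This leaves a wide gap between one revision and polylogarithmically many. A retailer who can revise prices five times in a season cannot tell from these results what is achievable. We answer that question for every number of revisions.

\subsection{Learning with infrequent updates}

Call the stretch between two revisions a \emph{batch}. We begin with a heuristic calculation for demand with a Lipschitz Jacobian.

Suppose each batch may lose revenue $R$, and the optimal price is known to within distance $r$. A test price in this region loses about $r^2$, so the batch can afford $R/r^2$ tests. Divide the region into $(r/h)^N$ cells of side $h$. Estimating demand to accuracy $h^2$ takes $h^{-4}$ tests per cell and locates the optimum to within $h$. One batch therefore reduces the radius from $r$ to
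\[
h=(r^{N+2}/R)^{1/(N+4)}.
\]

This plan searches every cell, which looks wasteful for a concave problem. A gradient step needs only $2N$ test prices, but it shrinks the radius only by a constant factor. We show that, as far as the exponent of $T$ is concerned, no use of concavity improves on searching every cell.

\subsection{The two effects of inventory}

Inventory changes the calculation in two opposite ways. A binding constraint is an equation in the \emph{level} of demand, whereas optimality is an equation in its \emph{slope}. Levels are estimated more accurately than slopes. With $m$ binding resources, the region that may contain the optimum is therefore a slab, thin in $m$ directions, and it has fewer cells.

On the other hand, an error in resource consumption is cheap only if a later batch corrects it. Nothing follows the last batch, so it pays a first-order cost for its error. The exponent that we find accounts for both effects.

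\subsection{Summary of our contributions}

\textbf{The exact regret exponent.} For $K$ batches, smoothness $\beta\ge2$ and at least $m<N$ binding resources, the minimax regret is $\tilde\Theta(T^{\alpha_K})$, where $\alpha_K$ is given by the recursion \eqref{eq:rec} (Theorem~\ref{thm:main}). There is one exception: if $\beta>2$ and $m=0$, our upper and lower bounds differ by one batch. The setting of Miao and Wang (2024) is $\beta=2$, $m=0$, and there
\[
\alpha_K=\frac1{2-\left(\frac{N+2}{N+4}\right)^{K-1}}.
\]
For $K=2$, $N\ge2$ and $\beta\ge2$, the theorem shows that the exponent of Besbes and Zeevi (2012) cannot be improved by any policy with one revision, even under strong concavity. Table~\ref{tab:exp} gives examples.

\begin{table}[h]
\centering
\caption{The minimax regret exponent $\alpha_K$ for $N=10$ products.}\label{tab:exp}
\begin{tabular}{lccccc}
\toprule
&$K=2$&$K=3$&$K=4$&$K=5$&$K=6$\\
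\midrule
$\beta=2$, $m=0$&0.875&0.790&0.730&0.685&0.650\\
$\beta=2$, $m=9$&0.875&0.737&0.619&0.565&0.537\\
$\beta=3$, $m=1$&0.842&0.678&0.550&0.500&0.500\\
\bottomrule
\end{tabular}
\end{table}

\textbf{A phase transition in smoothness.} At $\beta=2$, the number of batches needed for $\tilde O(\sqrt T)$ regret is $(1+o(1))\ln\ln T/\ln\frac{N-m+4}{N-m+2}$. For every $\beta>2$ it is bounded in $T$, and in the worst case it equals $\log_{\beta-1}N+O_\beta(1)$ (Corollaries~\ref{cor:two} and~\ref{cor:smooth}).

\textbf{The number of updates in high dimension.} At $\beta=2$, regret $\mathrm{poly}(N,\ln T)\sqrt T$ takes $\Theta(N\ln(1+N^{-1}\ln T))$ batches, with constants independent of $N$ (Theorem~\ref{thm:dim}). Logarithmically many updates are thus unavoidable once $N\ge\ln T$. The theorem also gives the exact order when each batch may use only a limited number of prices. None of our upper bounds requires $M\le N$ or a full-rank consumption matrix.

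\subsection{Other related works}

For finitely many arms, $K$ batches give the exponent $1/(2-2^{1-K})$ (Perchet et al.\ 2016, Gao et al.\ 2019). This is our displayed formula at $N=0$. Batched elimination on shrinking cells is used without inventory by Feng, Huang and Wang (2022), Liu, Shu and Wang (2024), and Jiang and Ma (2024). Our search follows this idea. Belitser, Ghosal and van Zanten (2012) show that two sampling stages can estimate the maximizer of a sufficiently smooth function at the sequential rate. Their result anticipates our finite-batch phenomenon, although it involves neither regret nor constraints. Hiding one layer of an instance from each round is familiar from parallel optimization (Nemirovski 1994).

Limits on price changes are studied by Cheung, Simchi-Levi and Wang (2017) and Perakis and Singhvi (2024) for one product, and by Simchi-Levi, Xu and Zhao (2019) for NRM with a finite price menu. Li, Wang and Zhang (2024) limit re-solving in online linear programming. A batch may contain many prices, so our lower bounds also apply to policies with $K-1$ price changes.

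We borrow two devices from revenue management. Pairing a price with one that offsets its consumption is the \emph{demand balancing} of Miao and Wang (2024). Repaying past deviations over the remaining periods follows Jasin (2014).

\section{Problem Formulation and Assumptions}

Prices lie in $\cP=[\underline p,\overline p]^N\subseteq[0,1]^N$. Given the past and $p_t$, the demand $y_t\in[0,1]^N$ has mean $D(p_t)$. The known matrix $A\in\R_+^{M\times N}$ has rows $a_j$, and $A_B$ is its submatrix with rows in $B$. The initial inventory is $\gamma T$. All norms are Euclidean or operator norms unless marked otherwise, and $T\ge3$.

\subsection{Admissible policy and rewards}

\begin{definition}[$K$-batch policy]
A \emph{calendar} lists a price vector for every remaining period. A \emph{$K$-batch policy} has stopping times $0=t_0\le t_1\le\dots\le t_K=T$, relative to the observed demands and a random seed. At time $t_{k-1}$ it publishes calendar $k$, based on what it has seen, and it follows that calendar in periods $t_{k-1}+1,\dots,t_k$. The policy is \emph{scheduled} if the $t_k$ are deterministic. It has \emph{menu size} $S$ if every calendar contains at most $S$ distinct price vectors.
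\end{definition}

We use the hard cutoff of Miao and Wang (2024). Let $\tau$ be the last $t\le T$ with $\sum_{s<t}Ay_s\le\gamma T$. With $f(p)=\ip p{D(p)}$, the expected reward is
\[
\mathrm{Rwd}(\pi)=\E\sum_{t\le\tau}\ip{p_t}{y_t}=\E\sum_{t\le\tau}f(p_t).
\]
It is convenient to let prices and demands continue after $\tau$, earning nothing. We write $B_r\in[1,N]$ for a known bound on $\ip{p_t}{y_t}$. The choice $B_r=N$ is always valid.

\subsection{Assumptions}

Fix $\beta\ge2$ and $L\ge1$, and let $J_D$ be the Jacobian of $D$.

\begin{assumption}[Demand curve]\label{as:D}
The derivative of $D$ of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Moreover $\|J_D\|\le L$, the Jacobian is $L$-Lipschitz, and $\|D(p)-D(p')\|\ge\|p-p'\|/L$ for all $p,p'\in\cP$.
\end{assumption}

\begin{assumption}[Revenue]\label{as:rev}
The gradient $\nabla f$ is $L$-Lipschitz. The set $D(\cP)$ is convex, and $\phi(d)=\ip d{D^{-1}(d)}$ is $(1/L)$-strongly concave on it.
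\end{assumption}

\begin{assumption}[Resources]\label{as:A}
$\|A\|\le L$, and $\gamma_j\ge1/L$ for all $j$.
\end{assumption}

At $\beta=2$ these are the regularity conditions used by Miao and Wang (2024), without their rank condition. Revenue need not be concave in price.

\section{Fluid Approximation and the Dual Problem}\label{sec:fluid}

\subsection{Fluid approximation}

Let $d^*=D(p^*)$ maximize $\phi(d)$ over $d\in D(\cP)$ subject to $Ad\le\gamma$, and put $\phi^*=\phi(d^*)$. We define
\[
\reg(\pi)=T\phi^*-\mathrm{Rwd}(\pi).
\]
The reward of the best policy that knows $D$ is within $O(\sqrt T)$ of $T\phi^*$ (Gallego and van Ryzin 1997). Using that benchmark would change none of our upper bounds in order, and none of the lower bounds with exponent above $1/2$.

\subsection{Additional technical assumptions}

\begin{assumption}[Primal and dual solutions]\label{as:int}
The fluid problem is feasible, and $p^*\in P:=[\underline p+1/L,\overline p-1/L]^N$. There is $\lambda^*\ge0$ with $\|\lambda^*\|\le L$, $\nabla\phi(d^*)=A^\top\lambda^*$ and $\ip{\lambda^*}{Ad^*-\gamma}=0$.
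\end{assumption}

Fix an integer $0\le m<N$. A set $B$ of $m$ resources is \emph{scarce for $\lambda$} if $\lambda_j\ge1/L$ for all $j\in B$ and all $m$ singular values of $A_B$ are at least $1/L$.

\begin{assumption}[Binding resources]\label{as:m}
Some set of $m$ resources is scarce for $\lambda^*$.
\end{assumption}

For $m=0$ this assumes nothing. Other resources may also bind, in any degenerate way. The retailer knows $\beta$, $L$ and $m$, but not which resources are scarce. \emph{Worst-case regret} refers to all instances that satisfy Assumptions~\ref{as:D}--\ref{as:m} on a given network $(\cP,A,\gamma)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N,\beta,L,A$. They never depend on $K$ or $T$.

\subsection{Approximate primal-dual solutions}

A pair $(p,\lambda)$ with $\lambda\ge0$ and $\|\lambda\|\le L$ is \emph{$(r,\delta)$-stationary for $D$} if
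\begin{equation}\label{eq:kkt}
\begin{gathered}
\|D(p)+J_D(p)^\top(p-A^\top\lambda)\|\le r,\\
\ip{a_j}{D(p)}\le\gamma_j+\delta\ \text{ for all }j,\qquad
\ip{a_j}{D(p)}\ge\gamma_j-\delta\ \text{ whenever }\lambda_j>0.
\end{gathered}
\end{equation}
The pair $(p^*,\lambda^*)$ is $(0,0)$-stationary. The next lemma is a stability bound of the type studied by Yen (1995). It explains why the search region is a slab.

\begin{lemma}\label{lem:stab}
Let $0\le\delta\le r$. If $(p,\lambda)$ and $(p',\lambda')$ are $(r,\delta)$-stationary for $D$, then
\[
\|p-p'\|\le Cr\qquad\text{and}\qquad \lambda'_j\,|\ip{a_j}{D(p)-D(p')}|\le C(\delta+r^2)\quad\text{for all }j.
\]
\end{lemma}

\section{Algorithm Design and Theoretical Results}\label{sec:alg}

The first $K-1$ batches search shrinking slabs. The last batch posts a single price, chosen to repay the inventory deviations of the others. All proofs are in the supplementary material.

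\subsection{The schedule}

Set $u_0=x_0=z_0=0$. For $k\ge1$, let $u_k$ be the unique solution of
\begin{equation}\label{eq:rec}
2\beta u_k+(N-m)(u_k-x_{k-1})^++m(u_k-z_{k-1})^+=1+2x_{k-1},
\end{equation}
and define
\[
x_k=\min\{(\beta-1)u_k,\tfrac12\},\qquad z_k=\beta u_k,\qquad \alpha_K=\frac1{1+z_{K-1}}.
\]
The algorithm uses large constants $\kappa_1,\dots,\kappa_4$, chosen in that order. Define $R$ by $T=\kappa_4KR^{1+z_{K-1}}\ln T$. We assume $R\ge1$, since otherwise our regret bound is trivial. Put
\[
r_k=R^{-x_k},\quad \delta_k=R^{-z_k},\quad h_k=\frac{\delta_k}{r_k},\quad w_k=\max\{\delta_{k-1},h_k\},\quad n_k=\Big\lceil\frac{\kappa_3R\ln T}{r_{k-1}^2}\Big\rceil.
\]
Batch $k<K$ lasts $n_k$ periods. It covers a slab of radius about $r_{k-1}$ and thickness about $w_k$ with cells of side about $h_k$. It learns demand levels to accuracy $\delta_k$ and slopes to accuracy $r_k$.

\begin{lemma}\label{lem:sched}
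For every $k\ge1$ the following hold.
\begin{enumerate}
\item If $x_{k-1}<1/(2\beta-2)$, then $u_k>x_{k-1}$, $x_k=(\beta-1)u_k<1/2$ and $h_k=R^{-u_k}$. Otherwise $x_k=1/2$, $z_k=1/2+x_{k-1}$ and $h_k=r_{k-1}$.
\item $x_{k-1}\le x_k\le z_k\le2x_k$ and $z_{k-1}\le2x_{k-1}\le z_k$.
\item $h_k\le w_k\le r_{k-1}$, $h_k^\beta\le\delta_k$, and $(r_{k-1}/h_k)^{N-m}(w_k/h_k)^m\delta_k^{-2}=R/r_{k-1}^2$.
\end{enumerate}
\end{lemma}

The last identity is the meaning of \eqref{eq:rec}. The number of cells, times the tests per cell, equals the number of tests the batch can afford.

\subsection{Estimation and demand balancing}

\begin{algorithm}[t]
\caption{Balanced slab search with $K\ge2$ batches}\label{alg:main}
\begin{algorithmic}[1]
\State Let $U_1=\cP$ and $\hat B_0=\emptyset$, and let $\hat p_0$ be the center of $\cP$.
\For{$k=1,\dots,K-1$}
\State Partition $\cP$ into $\lceil1/h_k\rceil^N$ equal cubes. Call a cube \emph{active} if it meets $U_k$. In each active cube take a uniform grid with $\lceil\beta\rceil$ points per axis.
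\State Post each grid point $p$ for $\lceil2\delta_k^{-2}\ln T\rceil$ periods, and its partner $\tilde p=\mathrm{Proj}_{\cP}(2\hat p_{k-1}-p)$ equally often. Fill the rest of the $n_k$ periods with $\hat p_{k-1}$.\label{line:post}
\State On each active cube, let $\hat D_k$ be the tensor-product polynomial that interpolates the average demands at the grid points.
\State Find a pair $(\hat p_k,\hat\lambda_k)$ that is $(\kappa_1r_k,\kappa_1\delta_k)$-stationary for $\hat D_k$, has $\hat p_k\in U_k\cap P$, and has a set $\hat B_k$ that is scarce for $\hat\lambda_k$.\label{line:kkt}
\State $U_{k+1}\gets\{p\in\cP:\|p-\hat p_k\|\le\kappa_2r_k,\ \|A_{\hat B_k}J_{\hat D_k}(\hat p_k)(p-\hat p_k)\|\le\kappa_2w_{k+1}\}$.
\EndFor
\State Let $n=T-t_{K-1}$ and $I=\gamma T-\sum_{t\le t_{K-1}}Ay_t$.
\State For the last $n$ periods post a price that maximizes, over $U_{K-1}$ and to within $1$,
\[
n\ip p{\hat D_{K-1}(p)}-2NL\max_j\big(n\ip{a_j}{\hat D_{K-1}(p)}-I_j\big)^+.
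\]
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the policy. If a step cannot be carried out, the policy posts the center of $\cP$ until the end. Pairing cancels the first-order effect of the experiments on consumption, so only the error in $\hat p_{k-1}$ remains.

\begin{lemma}\label{lem:batch}
With probability $1-O(1/T)$, the following hold for all $k<K$. The constants do not depend on $\kappa_4$.
\begin{enumerate}
\item Lines~\ref{line:post} and~\ref{line:kkt} can be carried out, and $(\hat p_k,\hat\lambda_k)$ is $(2\kappa_1r_k,2\kappa_1\delta_k)$-stationary for $D$.
\item $U_k$ contains every $p\in\cP$ with $\|D(p)-d^*\|\le r_{k-1}$ and $\|A_{\hat B_{k-1}}(D(p)-d^*)\|\le w_k$. On $U_k$ we have $\|\hat D_k-D\|\le C\delta_k$.
\item In batch $k$, $\|D(p_t)-d^*\|\le Cr_{k-1}$. The batch average $\bar d_k$ of $D(p_t)$ satisfies $\|A_{\hat B_l}(\bar d_k-d^*)\|\le C\delta_{k-1}$ whenever $k-1\le l<K$.
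\end{enumerate}
\end{lemma}

\subsection{The last batch}

When $\beta>2$, the inventory deviation $n_k\delta_{k-1}$ of one batch can be far larger than $R$, so it must be repaid. The next lemma shows that the price which repays all deviations lies in the region already surveyed.

\begin{lemma}\label{lem:last}
On the event of Lemma~\ref{lem:batch}, there is $p^\dagger\in U_{K-1}$ with
$nD(p^\dagger)+\sum_{t\le t_{K-1}}D(p_t)=Td^*$.
\end{lemma}

\section{Regret analysis}\label{sec:regret}

The lower bounds use a network in which each product has its own inventory:
\begin{equation}\label{eq:net}
\cP=[\tfrac38,\tfrac58]^N,\qquad A=I_N,\qquad \gamma_i=\tfrac14\ \ (i\le m),\qquad\gamma_i=1\ \ (i>m).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\beta\ge2$, $0\le m<N$ and $K\ge2$.
\begin{enumerate}
\item[(a)] On every network, Algorithm~\ref{alg:main} is a scheduled $K$-batch policy with worst-case regret at most $CKT^{\alpha_K}\ln T$.
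\item[(b)] Consider network \eqref{eq:net} with $L\ge10+\sqrt m$ and $T\ge C$. If $\beta=2$ or $m\ge1$, every $K$-batch policy has worst-case regret at least $c^KT^{\alpha_K}$. If $\beta>2$ and $m=0$, the same holds with $\alpha_{K+1}$ in place of $\alpha_K$.
\end{enumerate}
\end{theorem}

Part (a) follows from Lemmas~\ref{lem:batch} and~\ref{lem:last}. If the last batch used $p^\dagger$, total expected demand would be exactly $Td^*$. All first-order losses would cancel, leaving about $\sum_kn_kr_{k-1}^2$. Using an estimate in place of $p^\dagger$ costs about $T\delta_{K-1}$. Both terms are $O(KR\ln T)$.

For part (b) we hide the optimal price under $K$ nested perturbations. Each perturbation is centered at the optimum of the previous curve and moves that optimum at random. Batch $k$ can discover where the next perturbation is, but it has too few tests there to discover what it does. The perturbations bend the curve in disjoint shells, so strong concavity survives any number of layers.

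\begin{lemma}\label{lem:lower}
Consider network \eqref{eq:net} with $L\ge10+\sqrt m$. There is $a\in(0,1/16]$, depending only on $\beta$ and $m$, with the following property. Let $\bar R\ge1$, $\bar h_0=1/10$ and $0<\bar h_k\le\bar h_{k-1}/4$. Put
\[
\bar r_k=a\bar h_k^{\beta-1},\qquad\bar\delta_k=a\bar h_k^\beta,\qquad
\omega_k=\min\{1,\bar h_k/\bar r_{k-1}\}^{N-m}\min\{1,\bar h_k/\bar\delta_{k-1}\}^m.
\]
Let $\pi$ be a $K$-batch policy, and suppose that either
\begin{enumerate}
\item[(i)] $160K\bar R\,\bar h_k^{2\beta}\omega_k\le\bar r_{k-1}^2$ for all $1\le k<K$, or
\item[(ii)] $\pi$ has menu size $S$, and $4KS\omega_k\le1$ for all $1\le k<K$.
\end{enumerate}
Then the worst-case regret of $\pi$ is at least
\[
\frac{\min\{\bar R,T\bar r_{K-1}^2\}}{4096K^2}\quad\text{if }m=0,\qquad\qquad
\frac{c\min\{\bar R,T\bar\delta_{K-1}\}}{K^2}-C\sqrt T\quad\text{if }m\ge1.
\]
\end{lemma}

\subsection{The number of batches for square-root regret}

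In both corollaries, sufficiency holds on every network, and necessity holds in the setting of Theorem~\ref{thm:main}(b).

\begin{corollary}\label{cor:two}
Let $\beta=2$ and $\rho_m=(N-m+2)/(N-m+4)$. If $m=0$, then $\alpha_K=1/(2-\rho_0^{K-1})$. For every $m<N$ and fixed $b\ge2$, the least number of batches with worst-case regret at most $\sqrt T\ln^bT$ is
\[
\frac{\ln\ln T}{\ln(1/\rho_m)}+O(\ln\ln\ln T).
\]
\end{corollary}

\begin{corollary}\label{cor:smooth}
Let $\beta>2$ and $m=0$. There is an integer $K_0=\log_{\beta-1}N+O_\beta(1)$, independent of $T$, such that $K_0$ batches give regret $O(\sqrt T\ln T)$. With at most $K_0-2$ batches, the worst-case regret is $\Omega(T^{1/2+\epsilon})$ for some $\epsilon>0$.
\end{corollary}

\subsection{Many products and limited menus}

The constants above grow at least exponentially with $N$. The next theorem allows only polynomial factors in $N$, and it also limits the number of prices per batch.

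\begin{theorem}\label{thm:dim}
Let $\beta=2$, $m=0$ and $\max\{2N,\ln T\}\le S\le\infty$. Put
\[
K^\star=N\ln\Big(1+\frac{\ln T}N\Big)+\frac{N\ln T}{N+\ln S}.
\]
\begin{enumerate}
\item[(a)] On every network, some policy with menu size $S$ and at most $CK^\star$ batches has regret at most $CB_r^2N^2\sqrt T\ln^{3/2}T$. Here $C$ depends only on $L$.
\item[(b)] For each $b\ge1$ there are $c_b,C_b>0$, depending only on $b$, with the following property. Consider network \eqref{eq:net} with $L\ge10$, $B_r=N$ and $T\ge(2N)^{C_b}$. Every $K$-batch policy with menu size $S$ and worst-case regret at most $(N\ln T)^b\sqrt T$ has $K\ge c_bK^\star$.
\end{enumerate}
\end{theorem}

The policy in (a) searches all cells while it can afford to, and then switches to local steps. The analysis of the local steps uses the hidden-convexity argument of Fatkhullin, He and Hu (2024).

\section{Conclusion}

With $K$ updates and a Lipschitz Jacobian, strongly concave NRM has the regret exponent of a search over all cells. Binding inventory reduces the dimension of that search. Any additional smoothness makes a bounded number of updates enough for square-root regret.

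Some cases remain open. For $\beta>2$ and $m=0$, our bounds leave a gap of one batch. We do not treat $m=N$, where the inventory equations alone determine the optimal price. Algorithm~\ref{alg:main} needs to know $\beta$ and $m$, and it is designed to attain the exponent rather than for practical use. A counterpart of Theorem~\ref{thm:dim} for $\beta>2$ would be a useful next step.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Belitser, E., Ghosal, S., van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Annals of Statistics} 40(6).

Besbes, O., Zeevi, A. (2012). Blind network revenue management. \emph{Operations Research} 60(6).

Broder, J., Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research} 60(4).

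Chen, Q., Jasin, S., Duenyas, I. (2019). Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity. \emph{Mathematics of Operations Research} 44(2).

Chen, Y., Shi, C. (2023). Network revenue management with online inverse batch gradient descent method. \emph{Production and Operations Management} 32(7).

Cheung, W. C., Simchi-Levi, D., Wang, H. (2017). Dynamic pricing and demand learning with limited price experimentation. \emph{Operations Research} 65(6).

Fatkhullin, I., He, N., Hu, Y. (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.

Feng, Y., Huang, Z., Wang, T. (2022). Lipschitz bandits with batched feedback. \emph{NeurIPS}.

Gallego, G., van Ryzin, G. (1997). A multiproduct dynamic pricing problem and its applications to network yield management. \emph{Operations Research} 45(1).

Gao, Z., Han, Y., Ren, Z., Zhou, Z. (2019). Batched multi-armed bandits problem. \emph{NeurIPS}.

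Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research} 62(5).

Jiang, R., Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.

Li, G., Wang, Z., Zhang, J. (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Liu, Y., Shu, Y., Wang, T. (2024). Batched stochastic bandit for nondegenerate functions. arXiv:2405.05733.

Miao, S., Wang, Y. (2024). Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

Miao, S., Wang, Y. (2025). Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0086.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity} 10(4).

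Perakis, G., Singhvi, D. (2024). Dynamic pricing with unknown nonparametric demand and limited price changes. \emph{Operations Research} 72(6).

Perchet, V., Rigollet, P., Chassang, S., Snowberg, E. (2016). Batched bandit problems. \emph{Annals of Statistics} 44(2).

Simchi-Levi, D., Xu, Y., Zhao, J. (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

Yen, N. D. (1995). Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. \emph{Mathematics of Operations Research} 20(3).
\par}

\appendix
\bigskip
\begin{center}\Large\bfseries Supplementary material: proofs\end{center}

\section{Proof of results in Section~\ref{sec:fluid}}

Assumption~\ref{as:D} gives $\|J_D^{-1}\|\le L$. Since $\nabla\phi(D(p))=J_D(p)^{-\top}\nabla f(p)$, the gradient $\nabla\phi$ is $C$-Lipschitz.

\subsection{Proof of Lemma~\ref{lem:stab}}

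Write $d=D(p)$, $d'=D(p')$, $e=\|d-d'\|$ and $\mu=\lambda-\lambda'$. The vector in the first line of \eqref{eq:kkt} equals $J_D(p)^\top(\nabla\phi(d)-A^\top\lambda)$. Hence
\begin{equation}\label{eq:mu}
\|\nabla\phi(d)-\nabla\phi(d')-A^\top\mu\|\le2Lr,\qquad\|A^\top\mu\|\le C(e+r).
\end{equation}
The second line of \eqref{eq:kkt} gives
\begin{equation}\label{eq:sign}
\lambda_j>0\ \Rightarrow\ \ip{a_j}{d'-d}\le2\delta,\qquad\lambda_j'>0\ \Rightarrow\ \ip{a_j}{d'-d}\ge-2\delta.
\end{equation}

By Carath\'eodory's theorem for cones, $A^\top\mu=\sum_{j\in J}\tilde\mu_ja_j$, where the rows $(a_j)_{j\in J}$ are linearly independent and each $\tilde\mu_j$ has the sign of $\mu_j$. There are finitely many possible sets $J$, so $\|\tilde\mu\|_1\le C\|A^\top\mu\|$. Now $\mu_j>0$ forces $\lambda_j>0$, and $\mu_j<0$ forces $\lambda'_j>0$. Thus \eqref{eq:sign} gives $\ip{A^\top\mu}{d'-d}\le2\delta\|\tilde\mu\|_1$. By strong concavity and \eqref{eq:mu},
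\[
e^2/L\le\ip{\nabla\phi(d)-\nabla\phi(d')}{d'-d}\le C\delta(e+r)+2Lre.
\]
As $\delta\le r$, this gives $e\le Cr$, and so $\|p-p'\|\le Cr$.

Next,
\[
\sum_j\lambda'_j\ip{a_j}{d'-d}=\sum_j\lambda_j\ip{a_j}{d'-d}-\ip{A^\top\mu}{d'-d}\le C(\delta+r^2).
\]
By \eqref{eq:sign}, each term on the left is at least $-2L\delta$. Each is therefore at most $C(\delta+r^2)$ in absolute value. \qed

\section{Proofs of results in Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:sched}}

Write $x=x_{k-1}$ and $z=z_{k-1}$, and assume inductively that $x\le z\le2x\le1$. The left side of \eqref{eq:rec} increases in $u_k$ and equals $2\beta x$ at $u_k=x$. Hence $u_k>x$ exactly when $x<1/(2\beta-2)$.

If $u_k>x$, then $2\beta u_k\le1+2x<1+2u_k$. So $x_k=(\beta-1)u_k<1/2$ and $z_k-x_k=u_k$. Part 2 follows from $\beta\ge2$. Also $h_k^\beta=\delta_k$, and the identity in part 3 is \eqref{eq:rec} read as an equation between powers of $R$.

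If $u_k\le x$, then \eqref{eq:rec} gives $z_k=1/2+x$. So $(\beta-1)u_k=z_k-u_k\ge1/2$, which gives $x_k=1/2$ and part 2. Here $h_k=w_k=R^{-x}$, so $h_k^\beta\le R^{-\beta u_k}=\delta_k$. Both sides of the identity equal $R^{1+2x}$. \qed

\medskip
Since $T\delta_{K-1}=\kappa_4KR\ln T$, we have
\begin{equation}\label{eq:len}
\frac{n_k}T\le\frac{2\kappa_3}{\kappa_4K}\cdot\frac{\delta_{K-1}}{r_{k-1}^2},\qquad\text{where }\ \delta_{K-1}\le r_{K-2}^2\le r_{k-1}^2\ \text{ for }k<K.
\end{equation}
Thus $t_{K-1}\le2\kappa_3T/\kappa_4$. For large $\kappa_4$ this ensures $n\ge T/2$ and $I_j\ge\gamma_jT/2$ on every sample path.

\subsection{Proof of Lemma~\ref{lem:batch}}

By the Azuma--Hoeffding inequality, with probability at least $1-2NT^{-3}$, every grid-point average in every batch $k$ is within $\delta_k$ of its mean in each coordinate. We work on this event.

\emph{Estimation.} An active cube has side between $h_k/L$ and $h_k$. On it, $D$ differs from a Taylor polynomial of degree $\lceil\beta\rceil-1$ by at most $Ch_k^\beta$, and their Jacobians differ by at most $Ch_k^{\beta-1}$. Interpolation reproduces this polynomial. By scaling, it maps node values of size $\eta$ to a polynomial of size at most $C\eta$ with derivative at most $C\eta/h_k$. Since $h_k^\beta\le\delta_k$,
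\begin{equation}\label{eq:est}
\|\hat D_k-D\|\le C\delta_k,\qquad\|J_{\hat D_k}-J_D\|\le Cr_k\qquad\text{on the active cubes}.
\end{equation}
This $C$ does not depend on any $\kappa_i$. Choose $\kappa_1$ so that replacing $D$ by $\hat D_k$ changes the first line of \eqref{eq:kkt} by at most $\kappa_1r_k$, and the second by at most $\kappa_1\delta_k$.

\emph{Parts 1 and 2.} We use induction on $k$. For $k=1$ the inclusion in part 2 is trivial, and there are at most $Ch_1^{-N}$ cubes.

Let $k\ge2$, and drop the subscript $k-1$ from $\hat p,\hat B,r,\delta$. Recall that $r^2\le\delta\le w_k$. Lemma~\ref{lem:stab} gives $\|\hat p-p^*\|\le Cr$ and $\|A_{\hat B}(D(\hat p)-d^*)\|\le C\delta$. Any $p$ as in part 2 then has $\|p-\hat p\|\le Cr$. By Taylor's theorem and \eqref{eq:est},
\[
\|A_{\hat B}J_{\hat D_{k-1}}(\hat p)(p-\hat p)\|\le\|A_{\hat B}(D(p)-D(\hat p))\|+Cr^2\le Cw_k.
\]
These constants do not depend on $\kappa_2$, so a large $\kappa_2$ gives $p\in U_k$.

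Conversely, every point $p$ of an active cube satisfies
\[
\|p-\hat p\|\le Cr,\qquad\|A_{\hat B}J_D(\hat p)(p-\hat p)\|\le C(w_k+h_k+r^2)\le Cw_k.
\]
The $m$ singular values of $A_{\hat B}J_D(\hat p)$ are at least $L^{-2}$, so this set has volume at most $Cr^{N-m}w_k^m$. For every $k\ge1$ there are thus at most $C(r_{k-1}/h_k)^{N-m}(w_k/h_k)^m$ active cubes. By Lemma~\ref{lem:sched}(3), the tests fit in $n_k$ periods if $\kappa_3$ is large.

Since $p^*\in U_k\cap P$, the pair $(p^*,\lambda^*)$ is a valid choice on Line~\ref{line:kkt}. By the choice of $\kappa_1$, any valid choice is $(2\kappa_1r_k,2\kappa_1\delta_k)$-stationary for $D$. This completes the induction.

\emph{Part 3.} For $k=1$ there is nothing to prove, as $r_0=\delta_0=1$. For $k\ge2$, every price in the batch is within $Cr$ of $\hat p$, and hence of $p^*$. Each grid point and its partner satisfy
\[
\|D(p)+D(\tilde p)-2D(\hat p)\|\le C\|p-\hat p\|^2.
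\]
This is Taylor's theorem if $2\hat p-p\in\cP$. Otherwise $\|p-\hat p\|\ge1/L$, because $\hat p\in P$, and the bound is trivial. Hence $\|\bar d_k-D(\hat p)\|\le Cr^2\le C\delta$.

Finally, the pairs with indices $k-1$ and $l$, and the pair $(p^*,\lambda^*)$, are all $(2\kappa_1r,2\kappa_1\delta)$-stationary. Apply Lemma~\ref{lem:stab} twice, each time with $(p',\lambda')=(\hat p_l,\hat\lambda_l)$. This gives $\|A_{\hat B_l}(D(\hat p)-d^*)\|\le C\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:last}}

Put $\Delta=n^{-1}\sum_{k<K}n_k(\bar d_k-d^*)$. By Lemma~\ref{lem:batch}(3) and \eqref{eq:len},
\begin{equation}\label{eq:shift}
\|\Delta\|\le\frac C{\kappa_4}\max_{1\le k<K}\frac{\delta_{K-1}}{r_{k-1}}\le\frac C{\kappa_4}r_{K-2}.
\end{equation}
The map $D$ is open on the interior of $\cP$. The boundary of $D(\cP)$ therefore lies in $D(\partial\cP)$, at distance at least $L^{-2}$ from $d^*$. For large $\kappa_4$, the price $p^\dagger=D^{-1}(d^*-\Delta)$ exists and $\|\Delta\|\le r_{K-2}$.

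By Lemma~\ref{lem:batch}(2), it remains to show $\|A_{\hat B_{K-2}}\Delta\|\le w_{K-1}$. If $x_{K-2}=1/2$, then $w_{K-1}=r_{K-2}$ and \eqref{eq:shift} suffices. Otherwise $2x_j-z_j=\frac{\beta-2}{\beta-1}x_j$ for all $j\le K-2$, so $\delta_j/r_j^2$ is nondecreasing in this range. Then
\[
\|A_{\hat B_{K-2}}\Delta\|\le\frac C{\kappa_4}\max_{1\le k<K}\frac{\delta_{K-1}\delta_{k-1}}{r_{k-1}^2}\le\frac C{\kappa_4}\delta_{K-2}\le w_{K-1}.\tag*{\qed}
\]

\section{Proofs of results in Section~\ref{sec:regret}}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Work on the event of Lemma~\ref{lem:batch}. Assume also that every sum of $A(y_t-D(p_t))$ over consecutive periods has norm at most $\xi=C\sqrt{T\ln T}$. The complement has probability $O(1/T)$ and contributes $O(1)$ to the regret.

Let $\hat p$ be the last price, and put $X(p)=\max_j(n\ip{a_j}{D(p)}-I_j)^+$. Lemma~\ref{lem:last} and $Ad^*\le\gamma$ give $X(p^\dagger)\le\xi$. By the choice of $\hat p$ and Lemma~\ref{lem:batch}(2),
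\begin{equation}\label{eq:u1}
nf(\hat p)-2NLX(\hat p)\ge nf(p^\dagger)-C(T\delta_{K-1}+\xi).
\end{equation}

No resource runs out before the last batch, since $I_j\ge T/(2L)$. Suppose resource $j$ is exceeded after $s<n$ periods of the last batch. Then $s\ip{a_j}{D(\hat p)}\ge I_j-\xi$, while $n\ip{a_j}{D(\hat p)}\le I_j+X(\hat p)$. Hence $n-s\le n(X(\hat p)+\xi)/I_j$. In every case, therefore,
\begin{equation}\label{eq:u2}
(T-\tau)f(\hat p)\le2NL(X(\hat p)+\xi).
\end{equation}

Now expand $\phi$ around $d^*$. The linear terms cancel by Lemma~\ref{lem:last}. By the Cauchy--Schwarz inequality and $t_{K-1}\le n$, we have $n\|D(p^\dagger)-d^*\|^2\le\sum_{t\le t_{K-1}}\|D(p_t)-d^*\|^2$. Thus
\begin{equation}\label{eq:u3}
\sum_{t\le t_{K-1}}f(p_t)+nf(p^\dagger)\ge T\phi^*-C\sum_{k<K}n_kr_{k-1}^2\ge T\phi^*-CKR\ln T.
\end{equation}
Together, \eqref{eq:u1}--\eqref{eq:u3} give $\reg\le C(KR\ln T+\sqrt{T\ln T})$. The claim follows from $R\le T^{\alpha_K}$ and $\alpha_K\ge1/2$. \qed

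\subsection{Proof of Lemma~\ref{lem:lower}}

In this proof, constants depend only on $\beta$ and $m$.

\emph{Step 1: the instances.} Let $\lambda_i=1/4$ for $i\le m$, and $\lambda_i=0$ otherwise. Put $q_0=\frac12\mathbf1$ and $D^0(p)=\mathbf1-\lambda-p$. Fix a smooth radial function $\psi:\R^N\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Its radial profile is the same for all $N$.

For $0\le k<K$, draw $v_k=v_k'+v_k''$. The vector $v_k'$ is uniform in the ball of radius $\bar\delta_k$ in the first $m$ coordinates. The vector $v_k''$ is uniform in the ball of radius $\bar r_k$ in the other $N-m$ coordinates. All draws are independent. Define $q_{k+1}=q_k+v_k$, $\psi_k(p)=\psi((p-q_k)/\bar h_k)$, and
\[
b_k(p)=\psi_k(p)\Big[v_k'+\frac{2\ip{v_k}{p-q_k}-\ip{p-\lambda}{v_k'}}{p_N}\,e_N\Big],\qquad D^k=D^0+\sum_{j<k}b_j.
\]
The true curve is $D=D^K$. Demands for different products are independent Bernoulli variables.

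\emph{Step 2: the assumptions hold.} We have $\|v_k\|\le\bar h_k/8$. The support of $b_{k+1}$ thus lies within distance $3\bar h_k/8$ of $q_k$, and so does $q_K$. In particular, the shells $\{\bar h_k/2\le\|p-q_k\|\le\bar h_k\}$ are disjoint.

On the support of $\psi_k$, the bracket has norm at most $Ca\bar h_k^\beta$. Its derivatives of orders $1$ to $\lceil\beta\rceil$ have norm at most $Ca\bar h_k^{\beta-1}$. Hence $\|\nabla^ib_k\|\le Ca\bar h_k^{\beta-i}$ for $0\le i\le\lceil\beta\rceil$. Outside its shell, $\|\nabla^ib_k\|\le Ca\bar h_k^{\beta-1}$ as well. At most one shell contains any given point, so $b=\sum_kb_k$ satisfies $\|\nabla^ib\|\le Ca$ for all integers $i\le\beta$. If $\beta$ is not an integer and $i=\lfloor\beta\rfloor$, then
\[
\|\nabla^ib(p)-\nabla^ib(p')\|\le Ca\sum_k\min\{\bar h_k^{\beta-i},\ \|p-p'\|\bar h_k^{\beta-i-1}\}\le Ca\|p-p'\|^{\beta-i}.
\]
This gives Assumption~\ref{as:D} for small $a$.

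Extend $b$ by zero outside $\cP$. It is a contraction, so $D^0+b$ is a bijection of $\R^N$. This bijection agrees with $D^0$ outside $\cP$. Hence $D(\cP)=D^0(\cP)$, a box contained in $[1/8,5/8]^N$. The same holds for each $D^k$.

Next, $D^{-1}(d)=\mathbf1-\lambda-d+b(D^{-1}(d))$. The last term has first and second derivatives of norm at most $Ca$, and at most $m+1$ nonzero coordinates. So the Hessian of $\phi$ is within $Ca$ of $-2I_N$. The same is true of the Hessians of $f$ and of $G(p):=\ip{p-\lambda}{D(p)}$. This gives Assumption~\ref{as:rev}.

Since $\lambda_N=0$, the definition of $b_k$ gives
\[
G(p)=\text{const}-\|p-q_0\|^2+2\sum_k\ip{v_k}{p-q_k}\psi_k(p).
\]
Near $q_K$ every $\psi_k$ equals $1$. Therefore $\nabla G(q_K)=0$, and $D_i(q_K)=1/4$ for $i\le m$. It follows that $p^*=q_K$ and $\lambda^*=\lambda$. As $\|q_K-q_0\|\le1/60$, the remaining assumptions hold. For small $a$ we also have
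\begin{equation}\label{eq:diff}
\|D(p)-D^k(p)\|\le\bar h_k^\beta\,\mathbf1\{\|p-q_k\|\le\bar h_k\}\qquad(k<K).
\end{equation}

\emph{Step 3: regret in terms of prices.} Since $\phi^*=G(p^*)+\ip\lambda\gamma$,
\[
\reg=\E\Big[\sum_{t\le\tau}\big(G(p^*)-G(p_t)\big)+(T-\tau)G(p^*)+\frac14\sum_{i\le m}\Big(\frac T4-\sum_{t\le\tau}y_{t,i}\Big)\Big].
\]
Each leftover inventory in the last sum is at least $-1$. Moreover $G(p^*)-G(p)\ge\frac12\|p-p^*\|^2$, and $G(p^*)\ge N/64\ge\frac14\|p-p^*\|^2$. Hence
\begin{equation}\label{eq:Y}
\reg\ge\tfrac14\E Y-\tfrac m4,\qquad Y:=\sum_{t\le T}\|p_t-p^*\|^2.
\end{equation}
If $m\ge1$, the same identity gives $\E|\sum_{t\le T}y_{t,1}-T/4|\le64(\reg+m/4)+1$. Replacing demands by their means yields
\begin{equation}\label{eq:Z}
\reg\ge\tfrac1{64}\E Z-C\sqrt T,\qquad Z:=\Big|\sum_{t\le T}D_1(p_t)-\frac T4\Big|.
\end{equation}

\emph{Step 4: a reference experiment.} Let $\bar n_k=\lceil\bar R/\bar r_{k-1}^2\rceil$. Stop the policy as soon as some batch $k<K$ has lasted $\bar n_k$ periods, or calendar $K$ is published. One of these happens, because batches may be empty. Let $\mathbb P$ be the joint law of the $v_k$, the seed, and the observations up to this stop.

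Let $\mathbb Q$ be the corresponding law when demands in batch $k$ are drawn from $D^k$ instead of $D$. Under $\mathbb Q$, the history up to the publication of calendar $k$, together with $v_0,\dots,v_{k-2}$, is independent of $v_{k-1},\dots,v_{K-1}$. Each price on calendar $k$ is therefore within $\bar h_k$ of $q_k=q_{k-1}+v_{k-1}$ with conditional probability at most $\omega_k$.

For means $d,d'\in[1/8,5/8]^N$, the Kullback--Leibler divergence of the product Bernoulli laws is at most $10\|d-d'\|^2$. Under (i), the chain rule and \eqref{eq:diff} give
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le10\sum_{k=1}^{K-1}\bar n_k\bar h_k^{2\beta}\omega_k\le\tfrac18.
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. Under (ii), run both experiments with the same random numbers. They agree unless some calendar $k<K$ of the reference experiment has a price within $\bar h_k$ of $q_k$. This has probability at most $\sum_kS\omega_k\le1/4$, so the same distance bound holds.

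\emph{Step 5: some batch is expensive.} Put $\theta=1/(16K)$, and define the following events of the stopped experiment.
\begin{itemize}
\item For $k<K$, $F_k$ is the event that calendar $k$ is published and at least $\bar n_k/2$ of its first $\bar n_k$ prices are within $\theta\bar r_{k-1}$ of $q_K$.
\item $F_K$ is the event that calendar $K$ is published and at least $T/2$ of the prices $p_1,\dots,p_T$ are within $\theta\bar r_{K-1}$ of $q_K$.
\item If $m\ge1$, $F'$ is the event that calendar $K$ is published, $\Psi:=\sum_{t\le T}\psi_{K-1}(p_t)\ge T/2$, and $Z\le T\bar\delta_{K-1}/(32m)$.
\end{itemize}
Under $\mathbb Q$, the vector $v''_{k-1}$ is independent of the prices in $F_k$ and of the other summands of $q_K$. Each such price is within $\theta\bar r_{k-1}$ of $q_K$ with probability at most $\theta^{N-m}\le\theta$. Markov's inequality gives $\mathbb Q(F_k)\le2\theta$ for all $k\le K$.

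For $F'$, we have $\sum_tD_1(p_t)=\sum_tD_1^{K-1}(p_t)+v_{K-1,1}\Psi$. Under $\mathbb Q$, the coordinate $v_{K-1,1}$ is independent of the other quantities on the right, and its density is at most $m/\bar\delta_{K-1}$. The event $F'$ confines it to an interval of length at most $\bar\delta_{K-1}/(8m)$. Thus $\mathbb Q(F')\le1/8$.

By Step 4, with $\mathbb P$-probability at least $1/2$ none of these events occurs. There are then two possibilities.
\begin{itemize}
\item The experiment stopped because a batch $k<K$ lasted $\bar n_k$ periods. Then $Y\ge\theta^2\bar R/2$.
\item Calendar $K$ was published. Then $Y\ge\theta^2T\bar r_{K-1}^2/2$. If $m\ge1$, we also have $Z>T\bar\delta_{K-1}/(32m)$ or $\Psi<T/2$. When $\Psi<T/2$, more than $T/2$ prices are farther than $\bar h_{K-1}/2$ from $q_{K-1}$. They are farther than $3\bar h_{K-1}/8$ from $q_K$, so $Y\ge cT\bar h_{K-1}^2\ge cT\bar\delta_{K-1}$.
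\end{itemize}
Averaging \eqref{eq:Y} and \eqref{eq:Z} over the $v_k$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\emph{A floor of order $\sqrt T$.} We use the uninformative-price argument of Broder and Rusmevichientong (2012). Take the construction above with one layer. Let $v_0=0$ in the first instance and $v_0=se_N$ in the second, where $s=\bar r_0T^{-1/4}$. The two curves differ by at most $6s\|p-q_0\|$.

Suppose $\E Y\le s^2T/32$ in the first instance. The divergence from its law to that of the second is then at most $360s^2\E Y\le1/8$. By Markov's inequality, with probability at least $3/4$ in the first instance, at least half the prices are within $s/2$ of $q_0$. By Pinsker's inequality, this event has probability at least $1/2$ in the second instance, where it forces $Y\ge s^2T/8$. So one of the instances has $\E Y\ge s^2T/32$. By \eqref{eq:Y}, every policy has worst-case regret at least $c\sqrt T$ when $T\ge C$.

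\emph{Larger exponents.} Let $\zeta=z_{K-1}$ if $m\ge1$, and $\zeta=2x_{K-1}$ if $m=0$. We prove a lower bound of $c^KR_0$, where $R_0=T^{1/(1+\zeta)}$. This suffices, because $2x_{K-1}=z_{K-1}$ when $\beta=2$, and $2x_{K-1}\le z_K$ always.

If $\zeta=1$, the floor gives the bound. Otherwise Lemma~\ref{lem:sched} gives $x_k=(\beta-1)u_k$ for all $k\le K-2$, and also for $k=K-1$ when $m=0$. Choose $\bar h_k=4^{-k}R_0^{-u_k}/10$. This is allowed because $u_k=z_k/\beta$ is nondecreasing. For $1\le k<K$ we have $\bar r_{k-1}\ge c^KR_0^{-x_{k-1}}$ and $\bar\delta_{k-1}\ge c^KR_0^{-z_{k-1}}$. Equation \eqref{eq:rec} then gives
\[
\bar h_k^{2\beta}\omega_k/\bar r_{k-1}^2\le C^K/R_0.
\]
So condition (i) of Lemma~\ref{lem:lower} holds with $\bar R=c^KR_0$ for a small enough $c$. If this $\bar R$ is below $1$, the floor again suffices.

The quantity $T\bar\delta_{K-1}$ for $m\ge1$, or $T\bar r_{K-1}^2$ for $m=0$, is at least $c^KTR_0^{-\zeta}=c^KR_0$. The worst-case regret is thus at least $c^KR_0-C\sqrt T$. It is also at least $c\sqrt T$, and a convex combination of the two bounds removes the negative term. \qed

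\subsection{Proofs of Corollaries~\ref{cor:two} and~\ref{cor:smooth}}

Let $\beta=2$. Then $x_k=u_k=z_k/2<1/2$ for all $k$. The sequence increases to a fixed point of \eqref{eq:rec}, which must be $1/2$. If $m=0$, or once $x_{k-1}\ge1/4$, the third term on the left of \eqref{eq:rec} vanishes. The recursion then reads $1-z_k=\rho_m(1-z_{k-1})$. This gives the formula for $m=0$, and $\alpha_K-1/2=\Theta(\rho_m^K)$ in general.

By Theorem~\ref{thm:main}(a), the least $K$ with $\rho_m^K\le1/\ln T$ suffices for large $T$. If a smaller $K$ suffices, Theorem~\ref{thm:main}(b) gives $\rho_m^K\ln T=O(K+\ln\ln T)=O(\ln\ln T)$. This proves Corollary~\ref{cor:two}.

Now let $\beta>2$ and $m=0$, and put $g=(\beta-1)(N+2)/(N+2\beta)$. While $x_{k-1}<1/(2\beta-2)$, the recursion gives
\[
1+(N+2)x_k=1+g+\dots+g^k.
\]
Let $k_0$ be the first $k$ at which this sum reaches $(N+2\beta)/(2\beta-2)$. Equivalently, it is the first $k$ with $x_k\ge1/(2\beta-2)$. It is finite even if $g<1$, because the limit $(N+2\beta)/(2-N(\beta-2))$ is then above the threshold. Since $g=\beta-1-O_\beta(1/N)$, we have $k_0=\log_{\beta-1}N+O_\beta(1)$. Lemma~\ref{lem:sched} gives $z_{k_0+1}<1=z_{k_0+2}$. Take $K_0=k_0+3$ and apply Theorem~\ref{thm:main}. \qed

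\subsection{Proof of Theorem~\ref{thm:dim}(a)}

In this proof, constants depend only on $L$. We may assume $T\ge N$, since otherwise the bound is trivial. Define
\[
F(p)=f(p)-2L\|(AD(p)-\gamma)^+\|,\qquad\Gamma(p)=\phi^*-F(p).
\]
Strong concavity and Assumption~\ref{as:int} give
\begin{equation}\label{eq:pen}
\frac1{2L}\|D(p)-d^*\|^2+L\|(AD(p)-\gamma)^+\|\le\Gamma(p)\le\epsilon_0:=3L^2N.
\end{equation}
Put $V=8B_r^2N^4\ln T$ and $\epsilon_*=\sqrt{V/T}$.

\emph{Probes.} Suppose $\Gamma(q)\le\epsilon\le\epsilon_0$ and $h^2\le c_0\epsilon$. We take $c_0$ small enough that $s=h/\sqrt N\le1/(2L)$. Let $q^\circ$ be the projection of $q$ onto $[\underline p+s,\overline p-s]^N$, so that $\|q-q^\circ\|\le h$. A \emph{probe at $q$} posts each pair $q^\circ\pm se_i$ in consecutive periods, $\lceil2B_r^2N^3h^{-4}\ln T\rceil$ times. It lasts at most $Vh^{-4}$ periods.

With probability $1-O(T^{-2})$, in every probe the average demand and average revenue at each price have error at most $h^2/N$. We work on this event. Form affine models of $D$ and $f$ at $q^\circ$, using the overall averages as values and central differences as slopes. The values have error at most $Ch^2$. The slopes have operator-norm error at most $\sqrt N(Ls/2+h^2/(Ns))\le Ch$. Substituting the models into $F$ gives a function $\hat F_q$ with
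\begin{equation}\label{eq:model}
|\hat F_q(p)-F(p)|\le C_1(\|p-q\|^2+h^2)\qquad\text{for all }p\in\cP,
\end{equation}
where $C_1\ge1$ does not depend on $c_0$.

We claim that $\Gamma(q^\circ)\le C\epsilon$. If $q^\circ\ne q$, then $\|q-p^*\|\ge1/(2L)$, so $\epsilon\ge1/C$ by \eqref{eq:pen}. As $\|\nabla f(p^*)\|\le L^3$, the function $F$ is then $C\sqrt\epsilon$-Lipschitz between $q$ and $q^\circ$, which proves the claim. By Taylor's theorem, each posted pair has average revenue at least $\phi^*-C\epsilon$ and average consumption at most $\gamma+C\epsilon\mathbf1$, in expectation.

Define the \emph{cost} of a batch as its length times $\epsilon$. The policy maintains a deterministic $\epsilon$, starting at $\epsilon_0$. Write $\ell=\ln(\epsilon/\epsilon_*)$ and $g=\min\{\ell,\ln S\}$. Initially $\ell\le C\ln T$. Let $C_2$ be a large constant.

\emph{Search batches, used while $g\ge C_2N$.} The policy holds a set $U\ni p^*$ on which $\Gamma\le\epsilon$, initially $U=\cP$. Put $h^2=\epsilon e^{-g/(N+4)}$, which is at most $c_0\epsilon$. Probe every point of a maximal $h$-separated subset of $U$. By \eqref{eq:pen} there are at most $(C\sqrt\epsilon/h)^N$ such points. The batch therefore uses at most $2NC^Ne^{g/2}\le S$ prices, and it costs at most
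\[
(V/\epsilon)C^Ne^{g/2}=\sqrt{VT}\,e^{-\ell}C^Ne^{g/2}\le\sqrt{VT}.
\]
(On the failure event, the policy truncates any batch that would exceed the menu size.)

By \eqref{eq:model}, the nearest probe estimates $F$ on $U$ to within $2C_1h^2$. Keep the points whose estimate is within $4C_1h^2$ of the supremum. This keeps $p^*$, and every kept point has $\Gamma\le8C_1h^2\le\epsilon e^{-g/(2N+8)}$. So we may reduce $\ell$ by $g/(2N+8)$.

\emph{Local batches, used afterwards while $\epsilon>\epsilon_*$.} Start from any $q\in U$. Probe at $q$ with $h^2=c_0\epsilon$, and move to a maximizer $q^+$ of $\hat F_q(p)-C_1\|p-q\|^2$ over $\cP$. By \eqref{eq:model}, for every $p\in\cP$,
\[
\Gamma(q^+)\le\Gamma(p)+2C_1\|p-q\|^2+2C_1h^2.
\]
Take $p=D^{-1}((1-\theta)D(q)+\theta d^*)$ with $\theta=1/(8C_1L^3)$. Since $F\circ D^{-1}$ is concave, $\Gamma(p)\le(1-\theta)\epsilon$. By \eqref{eq:pen}, $\|p-q\|^2\le2L^3\theta^2\epsilon$. With $c_0\le\theta/(8C_1)$ we get $\Gamma(q^+)\le(1-\theta/4)\epsilon$, which is the next value of $\epsilon$. The batch uses $2N$ prices and costs at most $CV/\epsilon\le C\sqrt{VT}$.

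Once $\epsilon\le\epsilon_*$, a final batch posts the current $q$, at cost at most $\sqrt{VT}$.

\emph{The number of batches.} If $\ln S<C_2N$, there are no search batches and $O(\ln T)=O(K^\star)$ local batches. Otherwise, there are $O(1+N\ln T/\ln S)$ search batches with $\ell\ge\ln S$. Each other search batch multiplies $\ell$ by $1-1/(2N+8)$ and requires $\ell\ge C_2N$. There are thus $O(1+N\ln(1+N^{-1}\ln T))$ of them. They are followed by $O(\min\{N,\ln T\})$ local batches. The total is $O(K^\star)$.

\emph{The regret.} Since $K^\star\le2\ln T$, the total cost is at most $W=C\sqrt{VT}\ln T$. Pairs are posted consecutively. So over the first $t$ periods, for every $t$, the sum of $\phi^*-f(p_s)$ and each coordinate of the sum of $AD(p_s)-\gamma$ are at most $CW$. With probability $1-O(1/T)$, demand noise adds at most $C\sqrt{NT\ln T}\le CW$ to the consumption of every resource. Hence $T-\tau\le CW$. Each period after $\tau$ loses $\phi^*\le B_r$, so $\reg\le CB_rW$. \qed

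\subsection{Proof of Theorem~\ref{thm:dim}(b)}

Since $K^\star\le2\ln T$, we may assume $K\le\ln T$. Apply Lemma~\ref{lem:lower} with $\beta=2$ and $m=0$. Then $a$ is an absolute constant and $\bar r_k=a\bar h_k$. Put $\bar R=5000K^2(N\ln T)^b\sqrt T$, which is at most $T^{3/4}$ when $C_b$ is large. By the assumed regret bound, every admissible sequence $(\bar h_k)$ that satisfies (i) or (ii) must have
\begin{equation}\label{eq:must}
T\bar r_{K-1}^2<\bar R.
\end{equation}

\emph{The first term.} Put $\ell_k=\ln(160K\bar R\bar r_k^2)$, and choose $\bar h_k=\bar r_{k-1}\exp(-\ell_{k-1}^+/(N+4))$. Then $\bar h_k\le\bar h_{k-1}/4$, and (i) holds. Let $E=(N+4)\ln(1/a)$ and $\rho=(N+2)/(N+4)$. Whenever $\ell_{k-1}\ge0$, we have
\[
\ell_k+E=\rho(\ell_{k-1}+E).
\]
Inequality \eqref{eq:must} says that $\ell_{K-1}<\ell^*:=\ln(160K\bar R^2/T)$. Here $0\le\ell^*=O_b(\ln(N\ln T))$, whereas $\ell_0\ge\frac12\ln T-O(1)$. For large $C_b$ we thus have $\ell_0-\ell^*\ge\frac14\ln T$. Consider the first $k$ with $\ell_k<\ell^*$. It satisfies $\rho^k(\ell_0+E)<\ell^*+E$, so
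\[
K\ge\frac{N+2}2\ln\Big(1+\frac{\ell_0-\ell^*}{\ell^*+E}\Big).
\]
Let $y=N^{-1}\ln T$. Since $\ln\ln T\le N+\sqrt y$, we have $\ell^*+E=O_b(N(1+\sqrt y))$. The fraction is therefore at least
\[
\frac{c'y}{1+\sqrt y}\ge c'\big(\sqrt{1+y}-1\big),
\]
for some $c'\in(0,1]$ depending only on $b$. Using $\ln(1+c'x)\ge c'\ln(1+x)$, we obtain $K\ge(c'/4)N\ln(1+y)$.

\emph{The second term.} For finite $S$, choose $\bar h_k=\bar r_{k-1}(4KS)^{-1/N}$, which satisfies (ii). Then \eqref{eq:must} gives
\[
K\Big(\ln\frac1a+\frac{\ln(4KS)}N\Big)\ge\frac18\ln T-O(1).
\]
As $K\le\ln T\le S$, it follows that $K=\Omega(N\ln T/(N+\ln S))$. The larger of the two lower bounds is at least $c_bK^\star$. \qed

\end{document}
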